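# Uniformly Stable Subspaces for the Iteratively Regularized Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence condition of George and Elmahdy for their projection method contains a factor $1+\gamma_h/\alpha$, which is unbounded as the regularization parameter $\alpha$ tends to zero. We ask whether a suitable choice of the subspaces removes it. Let $A$ be a compact, injective, monotone linear operator on a real Hilbert space, not necessarily self-adjoint, and let $\varepsilon>0$. We prove that there are nested subspaces, with dimensions increasing by one or two, on which the factor can be replaced by $1+\varepsilon$ for all $\alpha\ge0$. The same subspaces match the truncated singular value decomposition in approximation and in noise amplification, up to constants depending only on $\varepsilon$. For a monotone equation $F(x)=y$ with $F'(x_0)=A$, under a range invariance condition and for a sufficiently close initial guess, the method then works with $\alpha=0$. An adaptive choice of the dimension gives the error $O(\delta^{\nu/(\nu+1)})$ whenever $\hat x-x_0$ lies in the range of $A^\nu$, for every $\nu>0$. The subspaces depend on $A$, and we prove their existence only. Examples show that neither compactness nor monotonicity can be omitted and that $\varepsilon=0$ is impossible in general.

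**Mathematics Subject Classification:** 65J20, 65J15, 47J06, 47B44

**Keywords:** Monotone operator, Projection method, Ritz projection, Singular values, Adaptive choice

# 1 Introduction

Let $X$ be an infinite dimensional real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone, that is, $\langle F(x)-F(w),x-w\rangle\ge0$ on $D(F)$. We wish to approximate a solution $\hat x$ of

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, starting from a guess $x_0$. Write $A:=F'(x_0)$. Given an orthogonal projection $P_h$ onto a finite dimensional space $X_h$, George and Elmahdy [4] proposed the iteration

$$x_{n+1}=x_n-(P_hAP_h+\alpha I)^{-1}P_h\big(F(x_n)-y^\delta+\alpha(x_n-x_0)\big), \tag{2}$$

where the inverse is taken in $X_h$. We have written their method with the origin moved to $x_0$, so that the iterates lie in $x_0+X_h$. We study it under the following assumptions.

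**Assumption 1.1** *For some $\rho>0$ we have $\|x_0-\hat x\|\le\rho$, and $F$ is defined and Fréchet differentiable on the closed ball $\mathcal B$ with centre $x_0$ and radius $3\rho$. The operator $A$ is compact and injective.*

**Assumption 1.2** *There is $k_0>0$ with $10k_0\rho\le1$ such that, for $x\in\mathcal B$ and $v\in X$, one can write*
$$[F'(x)-A]v=A\Phi(x,v),\qquad \|\Phi(x,v)\|\le k_0\|v\|\|x-x_0\|.$$

The second assumption is the range invariance condition of [4], required only at the base point $x_0$.

The analysis in [4] rests on the estimate

$$\|(P_hAP_h+\alpha I)^{-1}P_hA\|\le1+\frac{\gamma_h}{\alpha},\qquad\gamma_h=\|A(I-P_h)\|, \tag{3}$$

and the convergence condition [4, (21)] implies $(1+\gamma_h/\alpha)^2k_0\rho\le1/4$. This suggests a question. *Can the subspaces be chosen so that the left side of (3) stays close to one for all $\alpha$, with no loss in the order of the approximation error $\Gamma_h=\|(I-P_h)A\|$?*

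For self-adjoint $A$ the eigenspaces will do. A general monotone operator need not have any eigenvectors, and the obvious substitutes fail. For the integration operator the left side of (3) is unbounded in $(h,\alpha)$ on the linear splines used in [4], and also on the singular subspaces that minimize $\Gamma_h$ (Example 6.1).

We show that the answer is nevertheless affirmative for every compact injective monotone $A$. Let $s_1\ge s_2\ge\cdots$ be its singular values. For at least one of any two consecutive dimensions $d$ we obtain a subspace on which

- the left side of (3) is at most $1+\varepsilon$ for all $\alpha\ge0$;
- $\|(P_hAP_h)^{-1}\|\le K/s_d$;
- $\|(I-P_h)A^m\|\le K_ms_{d+1}^m$ for all $m\ge1$.

The subspaces are nested, and the constants do not depend on $A$ or $d$.

For $\alpha=0$, boundedness of the left side of (3) is the classical criterion for convergence of a projection method; see Natterer [13], Vainikko and Hämarik [17] and Kindermann [11, Theorems 15 and 18]. Nonlinear problems are treated by Kaltenbacher [9]. These works give conditions to be checked for given subspaces. Luo [12] verifies the criterion for integration operators of order at most three on trigonometric polynomials. The constant one is attained by the dual least squares method [3, Section 3.3], but that method uses different trial and test spaces, whereas (2) uses a single space and so preserves monotonicity. We know of no earlier construction of single subspaces with the three properties above for general compact monotone operators, even with an unspecified constant in place of $1+\varepsilon$. Convergence rates for Lavrentiev regularization itself are given in [8, 16]; they saturate at $O(\sqrt\delta)$ [15].

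Section 2 contains a spectral splitting lemma. We construct the subspaces in Section 3 and derive error bounds for (2) in Section 4. Section 5 states the resulting algorithm, Section 6 gives the examples, and Section 7 concludes the paper.

# 2 Preparatory Results

For a bounded monotone linear operator $A$ and $\tau>0$ let $T_\tau:=\tau(A+\tau I)^{-1}$. These operators commute, and

$$T_\tau A=\tau(I-T_\tau),\qquad T_\tau(I-T_\sigma)=\frac\tau\sigma(I-T_\tau)T_\sigma. \tag{4}$$

**LEMMA 2.1** *If $S$ is one of $T_\tau$, $T_\tau^*$, $I-T_\tau$, $I-T_\tau^*$, then $\|Sx\|^2\le\langle Sx,x\rangle$ for all $x$, and hence $\|S\|\le1$. If $A$ is injective, its range is dense.*

**Proof.** Writing $x=\tau v+Av$ gives $\langle T_\tau x,(I-T_\tau)x\rangle=\tau\langle v,Av\rangle\ge0$. The same holds for $A^*$, which proves the inequalities. If $A^*x=0$, then $\|(I-T_\tau)x\|^2\le\langle x,(I-T_\tau^*)x\rangle=0$, so $Ax=0$. ∎

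We shall also use the standard fact that orthogonal projections $P,P'$ of the same finite rank satisfy

$$\|P-P'\|=\|(I-P)P'\|. \tag{5}$$

**LEMMA 2.2** *For every $w\in\mathbb C$,*

$$\frac1\pi\int_0^\pi\log|1+w(1-\cos\theta)|\,d\theta\ge-\log4, \tag{6}$$

$$\frac1\pi\int_0^1\frac{\log|1-t^2w^2|}{t^2\sqrt{1-t^2}}\,dt\ge|\operatorname{Im}w|-1. \tag{7}$$

**Proof.** We may assume $w\ne0$. The left side of (6) is the mean of $\log|p|$ over the unit circle, where $p(\zeta)=\zeta-\frac w2(\zeta-1)^2=c(\zeta-\zeta_1)(\zeta-\zeta_2)$. By Jensen's formula it equals $\log\big(|c|\prod_i\max\{1,|\zeta_i|\}\big)$. This is at least $\log(|p(1)|/4)=-\log4$.

If $\log|1-t^2w^2|$ is replaced by the principal logarithm, the left side of (7) equals $\sqrt{1-w^2}-1$. This follows by termwise integration for $|w|<1$, and by analytic continuation for $w^2\notin[1,\infty)$. The identity between the real parts extends to $w^2\ge1$ by monotone convergence, on replacing $w^2$ by $w^2+\mathrm i\eta$ and letting $\eta\downarrow0$. Finally,
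$$2\big(\operatorname{Re}\sqrt{1-w^2}\big)^2=|1-w^2|+1-\operatorname{Re}w^2\ge|w|^2-\operatorname{Re}w^2=2(\operatorname{Im}w)^2.\qquad∎$$

The next lemma splits the spectrum of an arbitrary compact operator by means of a small relative perturbation. The idea of perturbing an operator to improve its spectral decomposition appears in Davies [2] and Banks et al. [1], where the perturbations are additive and the bounds depend on the dimension. Maximizing a determinant and testing the maximum by rank one changes is familiar from rank revealing factorizations [7]. Spectra always refer to the complexified operators.

**LEMMA 2.3** *Let $B$ be a compact operator on $X$, let $0<\varepsilon\le1/2$ and $N=4/\varepsilon^2$. There is an operator $E$ on $X$ with $\|E\|\le\varepsilon$ such that $C:=(I+E)B$ has the following properties. Let $\Pi$ be its Riesz projection for $\{|\lambda|>1\}$ and let $D:=(C|_{\operatorname{ran}\Pi})^{-1}\Pi$. Then*

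$$2NE^*=BD,\qquad\Pi=2N(I+E)E^*, \tag{8}$$

*and each of $\Pi$, $I-\Pi$, $D$, $C(I-\Pi)$ has norm at most $150/\varepsilon^2$.*

**Proof.** For a real Hilbert–Schmidt operator $E$, with Hilbert–Schmidt norm $\|E\|_2$, put
$$f(E)=\sum_i\log^+|\lambda_i((I+E)B)|,$$
where eigenvalues are counted with algebraic multiplicity. We take for $E$ a maximizer of $f(E)-N\|E\|_2^2$.

*Existence.* The inequalities of Weyl and Horn [5, Chapter II] give
$$\prod_{i\le n}|\lambda_i((I+E)B)|\le\prod_{i\le n}s_i(B)(1+s_i(E)).$$
Since $\log^+((1+s)/2)\le s^2/8$ for $s\ge0$, we obtain $f(E)\le\sum_i\log^+(2s_i(B))+\|E\|_2^2/8$. So a maximizing sequence is bounded, and we may assume that it converges weakly. Write $B=B_1B_2$ with both factors compact. The nonzero eigenvalues of $(I+E)B$ are those of $B_2(I+E)B_1$, and the latter operators converge in norm along the sequence. Hence $f$ passes to the limit. As the norm is weakly lower semicontinuous, the limit is a maximizer.

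*The identities (8).* For the moment let $\Pi$ be the Riesz projection for either $\{|\lambda|>1\}$ or $\{|\lambda|\ge1\}$, with the corresponding $D$. In both cases $\Pi$ and $D$ are real and of finite rank.

Let $H$ have rank one. For small real $t$, let $\ell(t)$ be the sum of $\log|\lambda|$ over the eigenvalues of $C+tHB$ that issue from the chosen group. By first order perturbation theory for a finite group of eigenvalues [10, II.2 and VII.1], $\ell$ is smooth and $\ell'(0)=\operatorname{tr}(DHB)$. Also $\ell(t)\le f(E+tH)$, with equality at $t=0$. Thus $\ell(t)-N\|E+tH\|_2^2$ is maximal at $t=0$, which gives $\operatorname{tr}(BDH)=2N\operatorname{tr}(E^*H)$.

This proves the first identity in (8), and the second follows from $\Pi=CD$. Since the second identity holds for both choices of $\Pi$, they coincide. So $C$ has no eigenvalue on the unit circle.

*Rank one changes of any size.* Let $u,v\in X$ be unit vectors, and put
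$$Hx=\langle x,v\rangle u,\qquad g(z)=\langle B(zI-C)^{-1}u,v\rangle .$$
By the Weinstein–Aronszajn formula [10, IV.6], the order of the meromorphic function $1-tg$ at a point $z\ne0$ is the multiplicity of $z$ for $C+tHB$ minus its multiplicity for $C$. Moreover $g(\infty)=0$. Let $\mathcal M$ denote the mean over the unit circle. Jensen's formula in the exterior of the circle and the maximality of $E$ give

$$\mathcal M\log|1-tg|=f(E+tH)-f(E)\le N\big(2t\langle Ev,u\rangle+t^2\big),\qquad t\in\mathbb R. \tag{9}$$

The function $g$ is bounded on the circle. The integrands below therefore have integrable upper bounds, and the order of integration may be changed.

Choose $u,v$ with $\langle Ev,u\rangle=\|E\|$ and put $t=-\|E\|(1-\cos\theta)$. The right side of (9) becomes $-N\|E\|^2\sin^2\theta$. Averaging over $\theta$ and using (6), we get $N\|E\|^2\le2\log4<4$. Hence $\|E\|\le\varepsilon$. By (8), $\|\Pi\|\le12/\varepsilon$ and $\|I-\Pi\|\le12.5/\varepsilon$.

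Now let $u,v$ be arbitrary unit vectors. Adding (9) at $t/\sqrt N$ and at $-t/\sqrt N$ gives $\mathcal M\log|1-t^2g^2/N|\le2t^2$. Integration against the weight in (7) yields
$$\mathcal M|\operatorname{Im}g|\le2\sqrt N=4/\varepsilon .$$
On the unit circle,
$$(zI-C)^{-1}=\sum_{k\ge0}z^{-k-1}C^k(I-\Pi)-\sum_{k\ge0}z^kD^{k+1}.$$
So the Laurent coefficients $c_k$ of $g$ are real, and
$$\langle (B(I-\Pi)+BD^2)u,v\rangle=c_{-1}-c_1=-2\mathcal M(\operatorname{Im}g\cdot\operatorname{Im}z).$$
Thus $\|B(I-\Pi)+BD^2\|\le8/\varepsilon$. Multiplying on the left by $I+E$ gives $\|C(I-\Pi)+D\|\le12/\varepsilon$. Multiplying on the right by $\Pi$ and by $I-\Pi$ gives the remaining two bounds. ∎

# 3 Construction of the Subspaces

In this section $A$ is any compact, injective, monotone linear operator on $X$. For a finite dimensional subspace $W$ we write $P$ for the orthogonal projection onto $W$, and $Q=I-P$. Indices, primes and tildes on $W$ carry over to $P$ and $Q$.

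We call $W$ *$(\varepsilon,M)$-adapted at level $\tau>0$* if, for all $v\in X$,

$$\|QA^*v\|\le\varepsilon\|A^*v\|+M\tau\|Qv\|,\qquad\|v\|\le M\Big(\|Qv\|+\frac{\|A^*v\|}\tau\Big). \tag{10}$$

**LEMMA 3.1** *For $0<\varepsilon\le1/2$ there is $M\ge1$, depending only on $\varepsilon$, such that at every level $\tau>0$ there is an $(\varepsilon,M)$-adapted subspace with*

$$\|Qx\|^2\le M\langle T_\tau x,x\rangle,\qquad\|Px\|^2\le M\langle(I-T_\tau)x,x\rangle,\qquad x\in X. \tag{11}$$

**Proof.** Replacing $A$ by $A/\tau$, we may assume $\tau=1$. Apply Lemma 2.3 to $B=A^*$ and put $W=\operatorname{ran}\Pi$. The letter $c$ denotes constants depending only on $\varepsilon$. Since $QC\Pi=0$ and $I-\Pi=(I-\Pi)Q$, we have
$$QB=QC(I-\Pi)Q-QEB,\qquad I=(I-\Pi)Q+D(I+E)B.$$
These identities give (10).

Put $a(x)=\langle T_1x,x\rangle^{1/2}$ and $b(x)=\langle(I-T_1)x,x\rangle^{1/2}$. Let $S\in\{A,A^*\}$. By Lemma 2.1, $\|(I+S)^{-1}x\|\le a(x)$ and $\|S(I+S)^{-1}x\|\le b(x)$. Hence, for any bounded operator $Z$,

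$$\|Zx\|\le(\|Z\|+\|ZS\|)\,a(x),\qquad\|ZSx\|\le(\|Z\|+\|ZS\|)\,b(x). \tag{12}$$

Apply the second inequality to $\Pi=D(I+E)A^*$ and to $2NE=D^*A$. This gives $\|\Pi x\|+\|Ex\|\le c\,b(x)$. By (8) we then also have $\|E^*x\|\le c\,b(x)$. Since $P=P\Pi^*=2NP(E+EE^*)$, it follows that $\|Px\|\le c\,b(x)$.

Next let
$$Z_1=(I+E)^{-1}(I-\Pi)(I+E)=I-2N(E^*+E^*E),$$
$$Z_2=I-\Pi^*=I-2N(E+EE^*).$$
We have $Z_1A^*=(Z_2A)^*=(I+E)^{-1}C(I-\Pi)$. So (12) gives $\|Z_1x\|+\|Z_2x\|\le c\,a(x)$.

Let $\beta>0$ solve $2N(\beta+\beta^2)=1$, and put $p_1=E^*x-\beta x$ and $p_2=Ex-\beta x$. Then
$$(1+\beta)p_1+E^*p_2=-\frac{Z_1x}{2N},\qquad(1+\beta)p_2+Ep_1=-\frac{Z_2x}{2N}.$$
As $\|E\|\le1/2$, we get $\|p_1\|+\|p_2\|\le c\,a(x)$. Finally $\Pi-\Pi^*=2N(E^*-E)$, so
$$\|Qx\|\le\|(I-\Pi)x\|=\|Z_2x-2N(p_1-p_2)\|\le c\,a(x).\qquad∎$$

**LEMMA 3.2** *Let $W$ be $(\varepsilon,M)$-adapted at level $\tau$, with $\varepsilon\le1\le M$. If $\|P'-P\|\le\varepsilon/(3M^2)$, then $W'$ is $(2\varepsilon,2M)$-adapted at level $\tau$.*

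**Proof.** Let $\tau=1$ and $\eta=\|P'-P\|$. Since $M\eta\le1/2$, the second inequality in (10) gives $\|v\|\le2M(\|Q'v\|+\|A^*v\|)$. The first then gives
$$\begin{aligned}\|Q'A^*v\|&\le(\varepsilon+\eta)\|A^*v\|+M\|Q'v\|+M\eta\|v\|\\&\le(\varepsilon+3M^2\eta)\|A^*v\|+(M+2M^2\eta)\|Q'v\|.\qquad∎\end{aligned}$$

**THEOREM 3.3** *For $0<\varepsilon\le1/3$ there are constants $K,K_1,K_2,\dots$, depending only on $\varepsilon$, with the following property. For every compact, injective, monotone linear operator $A$ on $X$ there are subspaces*
$$\{0\}=X_0\subset X_1\subset X_2\subset\cdots,\qquad\dim X_j-\dim X_{j-1}\in\{1,2\},$$
*with dense union, such that for all $j\ge1$, $\alpha\ge0$ and integers $m\ge1$,*

$$\|(A_j+\alpha I)^{-1}P_jA\|\le1+\varepsilon, \tag{13}$$

$$\|(A_j+\alpha I)^{-1}\|\le\frac K{\sigma_j+\alpha}, \tag{14}$$

$$\|(I-P_{j-1})A^m\|\le K_m\sigma_j^m. \tag{15}$$

*Here $P_j$ is the orthogonal projection onto $X_j$, $A_j=P_jA|_{X_j}$ and $\sigma_j=s_{\dim X_j}(A)$.*

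**Proof.** Let $M$ be the constant of Lemma 3.1 for $\varepsilon/4$, and let $\eta=\varepsilon/(24M^2)$. Choose $L\ge2$ and then $\Lambda\ge2L$ such that
$$\frac{\sqrt M}{\sqrt L-1}\le\eta,\qquad\frac{2\sqrt{2ML}}{\sqrt\Lambda-1}\le\eta .$$
Put $L_m=L^{m(m+1)/2}$.

*Step 1: approximation of all orders at one level.* Let $W$ be the $(\varepsilon/4,M)$-adapted subspace of Lemma 3.1 at level $\tau$. Define
$$G=\prod_{k\ge1}T_{L^k\tau},\qquad\tilde W=G^{-1}W.$$
The product converges in norm, and so does its inverse $\prod_k(I+A/(L^k\tau))$. By Lemma 2.1 and (4), $\|G\|\le1$ and $\|GA^m\|\le L_m\tau^m$. Also

$$I-G=\sum_{k\ge1}(I-T_{L^k\tau})\prod_{l<k}T_{L^l\tau}. \tag{16}$$

By (11) and (4), $\|Q(I-T_\sigma)\|^2\le M\tau/\sigma$. Hence $\|Q(I-G)\|\le\eta$. For $x\in\tilde W$ we have $Qx=Q(I-G)x$, so (5) gives

$$\|\tilde P-P\|\le\eta. \tag{17}$$

Since $\tilde W^\perp=G^*W^\perp$, for any $x$ we can write $\tilde Qx=G^*w$ with $w\in W^\perp$. Here $\|w\|\le2\|\tilde Qx\|$, because $\|(I-G^*)Q\|\le1/2$. Then $\|\tilde Qx\|^2=\langle Gx,w\rangle$ gives $\|\tilde Qx\|\le2\|Gx\|$. Therefore

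$$\|\tilde QA^m\|\le2L_m\tau^m. \tag{18}$$

Suppose now that $\|A^*x\|\le\theta\tau\|x\|$ with $\theta\le1$. By (4) and (16), $\|(I-G^*)x\|\le\theta\|x\|$. By (4) and (11), $\|Px\|^2\le M\theta\|x\|^2$. As $G^*Qx\in\tilde W^\perp$, we obtain

$$\|\tilde Px\|\le\|x-G^*Qx\|\le\|(I-G^*)x\|+\|Px\|\le2\sqrt{M\theta}\,\|x\|. \tag{19}$$

*Step 2: nesting.* For $i\ge0$ let $\tau_i=3M\|A\|\Lambda^{-i}$, and let $\tilde W_i$ be the space of Step 1 at level $\tau_i$. Let $l>i$. By (18), every $x\in\tilde W_l^\perp$ satisfies $\|A^*x\|\le2L\tau_l\|x\|$. So (19), with $\theta=2L\Lambda^{i-l}$, gives

$$\sum_{l>i}\|\tilde Q_l\tilde P_i\|\le\sum_{l>i}2\sqrt{2ML}\,\Lambda^{(i-l)/2}\le\eta. \tag{20}$$

For $r\ge i$ let $V_{i,r}=\tilde P_r\tilde P_{r-1}\cdots\tilde P_i$. The identity $x-V_{i,r}x=\tilde Q_rx+\tilde P_r(x-V_{i,r-1}x)$ shows by induction that $\|x-V_{i,r}x\|\le\sum_{l=i}^r\|\tilde Q_lx\|$.

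Each $V_{i,r}$ is a contraction vanishing on $\tilde W_i^\perp$. By a diagonal argument there is a subsequence $r\to\infty$ along which $V_{i,r}$ converges weakly to an operator $V_i$, for every $i$. The limits satisfy

$$V_i=V_{i+1}\tilde P_i,\qquad\|x-V_ix\|\le\sum_{l\ge i}\|\tilde Q_lx\|. \tag{21}$$

Put $Y_i=\operatorname{ran}V_i=V_i\tilde W_i$. Then $Y_i\subseteq Y_{i+1}$. By (20) and (21), $\|x-V_ix\|\le\eta\|x\|$ on $\tilde W_i$. So $\dim Y_i=\dim\tilde W_i$, and by (5) the orthogonal projection $P_{Y_i}$ is within $\eta$ of $\tilde P_i$. By (17) and Lemma 3.2, $Y_i$ is $(\varepsilon/2,2M)$-adapted at level $\tau_i$. In particular,

$$\|(I-P_{Y_i})A^*v\|\le\frac\varepsilon2\|A^*v\|,\qquad\|A^*v\|\ge\frac{\tau_i}{2M}\|v\|,\qquad v\in Y_i. \tag{22}$$

Further, (18) and (21) give

$$\|(I-P_{Y_i})A^m\|\le4L_m\tau_i^m. \tag{23}$$

By (22), $Y_0=\{0\}$. By (23) and Lemma 2.1, the union of the $Y_i$ is dense.

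*Step 3: intermediate dimensions.* Fix $i$ with $Y_i\ne Y_{i+1}$. Let $B_1=P_{Y_{i+1}}A^*$ on $Y_{i+1}$, and let $\Omega$ be the orthogonal projection onto $B_1Y_i$. For $v\in Y_i$, (22) gives
$$\|P_{Y_i}B_1v\|^2=\|P_{Y_i}A^*v\|^2\ge(1-\varepsilon^2/4)\|B_1v\|^2.$$
Hence $\|(I-P_{Y_i})\Omega\|\le\varepsilon/2$. The operator $B_2=B_1-(I-P_{Y_i})\Omega B_1$ maps $Y_{i+1}$ into itself and $Y_i$ into itself. By (22) for $Y_{i+1}$,
$$\|B_2v-A^*v\|\le\varepsilon\|A^*v\|,\qquad v\in Y_{i+1}.$$
The real Schur form of $B_2$ on $Y_{i+1}/Y_i$ provides a chain of $B_2$-invariant subspaces from $Y_i$ to $Y_{i+1}$, with steps of dimension one or two. Joining these chains defines $(X_j)$. By invariance,

$$\|(I-P_j)A^*v\|\le\varepsilon\|A^*v\|,\qquad v\in X_j. \tag{24}$$

*Step 4: the estimates.* Given $j\ge1$, take $i$ with $Y_i\subseteq X_{j-1}\subset X_j\subseteq Y_{i+1}$. By (22), (23) and the minimax characterizations of singular values,

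$$\frac{\tau_{i+1}}{2M}\le\sigma_j\le4L\tau_i. \tag{25}$$

So (23) gives (15) with $K_m=4L_m(2M\Lambda)^m$.

By (24), for $v\in X_j$,
$$\|A^*v\|\le(1-\varepsilon^2)^{-1/2}\|A_j^*v\|\le(1+\varepsilon)\|A_j^*v\|.$$
Together with (22) and (25), this shows that $A_j$ is invertible and $\|A_j^{-1}\|\le11ML\Lambda/\sigma_j$. It also shows that $\|A^*(A_j^*)^{-1}\|\le1+\varepsilon$. Taking adjoints gives (13) for $\alpha=0$.

Finally, monotonicity gives $\|(A_j+\alpha I)v\|\ge\max\{\|A_jv\|,\alpha\|v\|\}$. This proves (14) with $K=11ML\Lambda+1$. It also gives $\|(A_j+\alpha I)^{-1}A_j\|\le1$, so that (13) holds for all $\alpha\ge0$. ∎

**REMARK 3.4** *On any subspace of dimension $d\ge1$ on which $PAP$ is invertible, one has $\|(PAP)^{-1}PA\|\ge1$, $\|(PAP)^{-1}\|\ge1/s_d$ and $\|(I-P)A\|\ge s_{d+1}$. Thus each $X_j$, $j\ge1$, is nearly optimal in all three respects. Steps of dimension two cannot be avoided, since a compression of a skew-adjoint operator to a space of odd dimension is singular.*

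# 4 Error Bounds for the Iteration

Throughout this section Assumptions 1.1 and 1.2 hold and $\delta>0$. We fix $\varepsilon\le1/3$ and use the subspaces of Theorem 3.3 for $A=F'(x_0)$. Let $x^{j,\delta}_{n,\alpha}$ denote the iterates (2) with $P_h=P_j$. Put
$$u=\hat x-x_0,\qquad Q_j=I-P_j,\qquad q=4k_0\rho\le\tfrac25,\qquad T_0=0.$$

**THEOREM 4.1** *Let $j\ge1$, $\alpha\ge0$ and $K\delta\le\rho(\sigma_j+\alpha)$. Then the iterates stay in $\mathcal B$ and converge, and for all $n\ge0$,*

$$\|x^{j,\delta}_{n,\alpha}-\hat x\|\le q^n\rho+\frac1{1-q}\Big((1+\varepsilon)\|Q_ju\|+3\|T_\alpha u\|+\frac{K\delta}{\sigma_j+\alpha}\Big). \tag{26}$$

**Proof.** Let $\mathcal R=(A_j+\alpha I)^{-1}P_j$ and
$$\mathcal G(x)=x_0+\mathcal R\big(y^\delta-F(x)+A(x-x_0)\big),\qquad x\in\mathcal B.$$
On $x_0+X_j$ this is the map iterated in (2). By Assumption 1.2 and (13),
$$\|\mathcal G'(x)\|\le\tfrac43k_0\|x-x_0\|\le q.$$
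In particular $\|\mathcal G(x)-\mathcal G(x_0)\|\le\frac23k_0\|x-x_0\|^2$. By (13) and (14), the element $\mathcal G(\hat x)-x_0=\mathcal R(y^\delta-y)+\mathcal RAu$ has norm at most $\frac73\rho$. Hence, for $x\in\mathcal B$,
$$\|\mathcal G(x)-x_0\|\le\tfrac23k_0(9\rho^2+\rho^2)+\tfrac73\rho\le3\rho .$$
So $\mathcal G$ is a contraction of $\mathcal B$ into itself. The iterates converge, and
$$\|x^{j,\delta}_{n,\alpha}-\hat x\|\le q^n\rho+\frac{\|\mathcal G(\hat x)-\hat x\|}{1-q}.$$
We estimate the three terms in
$$\mathcal G(\hat x)-\hat x=(\mathcal RAQ_ju-Q_ju)-\alpha\mathcal Ru+\mathcal R(y^\delta-y).$$

Let $R=A_j^{-1}P_jA$. Since $RR^*=P_j+RQ_jR^*$, we have
$$\|\mathcal RAQ_j\|^2\le\|RQ_j\|^2=\|R\|^2-1 .$$
The two parts of the first term are orthogonal, so its norm is at most $(1+\varepsilon)\|Q_ju\|$. For the second term, $\alpha u=(\alpha I+A)T_\alpha u$ gives $\|\alpha\mathcal Ru\|\le(2+\varepsilon)\|T_\alpha u\|$. The third term is bounded by (14). ∎

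## 4.1 A priori choice of the dimension

From now on $\alpha=0$. Put $\sigma_0=\infty$ and

$$J=\max\{j\ge0:K\delta\le\rho\sigma_j\},\qquad n_\delta=\min\{n:q^n\rho\le K\delta/\sigma_1\}. \tag{27}$$

Let $z_0=x_0$, and let $z_j=x^{j,\delta}_{n_\delta,0}$ for $1\le j\le J$. By (26),

$$\|z_j-\hat x\|\le e_j+\omega_j,\qquad e_j:=3\|Q_ju\|,\quad\omega_j:=\frac{3K\delta}{\sigma_j}. \tag{28}$$

Define
$$\mathcal E(\delta)=\min_{j\ge0}\Big(\|Q_ju\|+\frac{K\delta}{\sigma_j}\Big).$$
The term with $j=0$ is at most $\rho$, while every term with $j>J$ exceeds $\rho$. So the minimum is attained at some $j\le J$, and for this index $\|z_j-\hat x\|\le3\mathcal E(\delta)$.

**THEOREM 4.2** *As $\delta\to0$ we have $\mathcal E(\delta)\to0$. Moreover:*

*(i) If $u\in\operatorname{ran}A^\nu$ for some $\nu>0$, then $\mathcal E(\delta)=O(\delta^{\nu/(\nu+1)})$.*

*(ii) Let $\varphi$ be continuous and strictly increasing, with $\varphi(0+)=0$. If $\|\tau(F'(\hat x)+\tau I)^{-1}u\|=O(\varphi(\tau))$ as $\tau\to0$, then $\mathcal E(\delta)=O(\psi^{-1}(\delta))$, where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$.*

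**Proof.** The first assertion holds because $Q_ju\to0$.

Given $\tau>0$, take $j$ with $\sigma_{j+1}<\tau\le\sigma_j$. By (15), $\|Q_j(I+A/\tau)^m\|\le C_m$, with $C_m$ depending only on $m$ and $\varepsilon$. Hence

$$\mathcal E(\delta)\le C_m\|T_\tau^mu\|+K\delta/\tau. \tag{29}$$

For $0<\mu<1$ the fractional power is given by $A^\mu=\frac{\sin\pi\mu}\pi\int_0^\infty t^{\mu-1}(I-T_t)\,dt$. By (4), $\|T_\tau(I-T_t)\|\le\min\{1,\tau/t\}$. So $\|T_\tau A^\mu\|\le c_\mu\tau^\mu$, and by (4) this also holds for $\mu=1$. Taking $m=\lceil\nu\rceil$, we obtain $\|T_\tau^mA^\nu\|=O(\tau^\nu)$. Now (29) with $\tau=\delta^{1/(\nu+1)}$ gives (i).

By Assumption 1.2 and (15), $\|Q_jF'(\hat x)\|\le(1+k_0\rho)K_1\tau$. Therefore
$$\|Q_ju\|\le(1+2K_1)\|\tau(F'(\hat x)+\tau I)^{-1}u\|.$$
Choosing $\tau$ with $\tau\varphi(\tau)=\delta$ gives (ii). ∎

Part (ii) is the rate considered in [4]. For $\nu>1$, part (i) gives a rate faster than $\sqrt\delta$.

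## 4.2 An adaptive choice of the dimension

The balancing principle of Pereverzev and Schock [14] is used in [4] on a geometric grid. The ratios $\sigma_j/\sigma_{j+1}$ may be unbounded, so we use the related rule of Goldenshluger and Lepski [6], together with their argument. Let

$$\Delta_j=\max_{j\le i\le J}\big(\|z_j-z_i\|-2\omega_i\big)_+,\qquad k\in\operatorname*{arg\,min}_{0\le j\le J}(\Delta_j+2\omega_j). \tag{30}$$

**THEOREM 4.3** *The index (30) satisfies $\|z_k-\hat x\|\le15\,\mathcal E(\delta)$. In particular $z_k\to\hat x$ as $\delta\to0$, with the rates of Theorem 4.2 under the respective source conditions.*

**Proof.** The sequence $e_j$ is nonincreasing, because the subspaces are nested, and $\omega_j$ is nondecreasing. So (28) gives $\Delta_j\le2e_j$. For every $j\le J$,
$$\|z_k-z_j\|\le\Delta_{\min\{j,k\}}+2\omega_{\max\{j,k\}}\le(\Delta_k+2\omega_k)+(\Delta_j+2\omega_j)\le4(e_j+\omega_j).$$
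Adding (28) and minimizing over $j$ gives the assertion. ∎

# 5 Implementation of the Adaptive Rule

Once the subspaces are given, the rule uses $\delta$, $\rho$, $k_0$, $K$ and the numbers $\sigma_j$. It needs neither $\nu$ nor $\varphi$. The subspaces themselves do not depend on the data.

## 5.1 Algorithm

- Determine $J$ and $n_\delta$ from (27), and set $z_0=x_0$.
- For $j=1,\dots,J$, obtain $z_j$ by $n_\delta$ steps of (2) with $P_h=P_j$ and $\alpha=0$.
- Return $z_k$, with $k$ from (30).

# 6 Examples

For a finite dimensional subspace $W\ne\{0\}$ let
$$\kappa(W)=\sup_{0\ne v\in W}\frac{\|A^*v\|}{\|PA^*v\|}.$$
In the examples below $A^*$ is injective. So $\kappa(W)=\|(PAP)^{-1}PA\|$ if $PAP$ is invertible on $W$, and $\kappa(W)=\infty$ otherwise. For monotone $A$ it is the supremum over $\alpha>0$ of the left side of (3).

**EXAMPLE 6.1 (Integration).** Let $X=L^2[0,1]$ and $(Ax)(s)=\int_0^sx(t)\,dt$. This operator is compact, injective and monotone. It is the derivative at $x_0=0$ of the nonlinear monotone operator
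$$F(x)=A\big(x+A^*x-\sin(A^*x)\big).$$
Here $\Phi(x,v)=(1-\cos(A^*x))\,A^*v$, so Section 4 applies with $k_0=1$ whenever $\|\hat x\|\le1/10$.

(a) Since $A^*$ has no eigenvalues, real or complex, it leaves no $W$ invariant. Hence $\kappa(W)>1$ for every $W$, and Theorem 3.3 fails for $\varepsilon=0$.

(b) Let $W$ consist of the linear splines on the uniform grid of width $h=1/n$. Let $v\in W$ have nodal values $(-1)^i$. Then
$$(A^*v)((i+t)h)=(-1)^{i+1}h\,t(1-t),\qquad0\le t\le1.$$
This function has norm $h/\sqrt{30}$ and is orthogonal to all interior hat functions. For $w\in W$ we have $|w(0)|,|w(1)|\le2h^{-1/2}\|w\|$, so
$$|\langle A^*v,w\rangle|\le\frac{h^2}{12}\big(|w(0)|+|w(1)|\big)\le\frac{h^{3/2}}3\|w\|.$$
Hence $\kappa(W)\ge\sqrt n/2$.

(c) Let $W_n$ be spanned by the left singular functions $\sqrt2\sin\mu_is$, where $\mu_i=(i-\frac12)\pi$ and $1\le i\le n$. Then $A^*W_n$ is spanned by the functions $\sqrt2\cos\mu_is$. So $1/\kappa(W_n)$ is the least singular value of the $n\times n$ matrix with entries
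$$2\int_0^1\sin\mu_is\,\cos\mu_ls\,ds=\begin{cases}\dfrac2{\pi(i-l)},&i-l\text{ odd},\\[2mm]\dfrac2{\pi(i+l-1)},&i-l\text{ even}.\end{cases}$$
Reverse the order of the indices and let $n\to\infty$. Each column then converges in $\ell^2$ to the corresponding column of the Toeplitz matrix with symbol $\pm\mathrm i\operatorname{sgn}\theta$. By the Hartman–Wintner theorem, the self-adjoint Toeplitz operator with symbol $\operatorname{sgn}\theta$ has spectrum $[-1,1]$. It is therefore not bounded below on finitely supported vectors, and $\kappa(W_n)\to\infty$.

**EXAMPLE 6.2 (Monotonicity is needed).** Let $(e_i)$ be an orthonormal basis, and let $\pi$ be a permutation of $\mathbb N$ that leaves no set $\{1,\dots,d\}$ invariant. Put $Ae_i=e_{\pi(i)}/i!$. This operator is compact and injective, has dense range, and has $s_i=1/i!$. Suppose that $\dim W=d$, that $\|QA\|\le K_1s_{d+1}$, and that $R=(PAP)^{-1}PA$ exists. Let $\eta=K_1/(d+1)$.

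Choose $i\le d$ with $l=\pi(i)>d$. Then $\|Qe_l\|\le\eta$, so $\|e_l-Re_l\|\le(1+\|R\|)\eta$.

Every unit vector in $\operatorname{span}\{e_1,\dots,e_d\}$ has the form $A^*w$ with $\|w\|\le d!$, and so lies within $\eta$ of $A^*W$. By (5), the projection of $e_l$ onto $A^*W=(\ker R)^\perp$ has norm at most $\eta$. Hence $\|Re_l\|\le\eta\|R\|$. Adding the two estimates gives
$$1+2\kappa(W)\ge(d+1)/K_1 .$$
Thus (13) and (15) are incompatible for this operator, whatever constants are allowed.

**EXAMPLE 6.3 (Compactness is needed).** On $\ell^2$ let $(Av)_i=v_i-v_{i+1}$, $i\ge0$. This operator is injective and monotone, and
$$2\langle Av,v\rangle=\|A^*v\|^2=\|Av\|^2+v_0^2 .$$
Suppose that $\kappa(X_j)\le c$ for an increasing sequence of finite dimensional subspaces with dense union. Then $2\langle A_j^*v,v\rangle\le c^2\|A_j^*v\|^2$ on $X_j$. Equivalently, $2\langle A_j^{-1}w,w\rangle\le c^2\|w\|^2$ on $X_j$.

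Taking $w=A_jv$ gives $v_0^2\le2\langle Av,v\rangle\le c^2\|Av\|^2$ on each $X_j$, and by density on $\ell^2$. This is false for $v_i=r^i$ with $r$ close to one, since then $v_0=1$ and $\|Av\|^2=(1-r)/(1+r)$.

# 7 Concluding Remarks

When $F'(x_0)$ is compact, injective and monotone, the factor $1+\gamma_h/\alpha$ can be reduced to $1+\varepsilon$ by the choice of the subspaces, with no loss in the order of approximation. Under Assumptions 1.1 and 1.2 the projection alone then regularizes the problem, and one sequence of subspaces serves Hölder source conditions of every order with respect to $F'(x_0)$.

The construction uses a nonconcave maximization and a weak limit, and the constants it produces are large. We have not given an efficient procedure for computing the subspaces, and the best dependence of $K$ and $K_m$ on $\varepsilon$ remains open.
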